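\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\lin}{\mathrm{lin}}

\title{FOSCO: A feasible derivative-free optimizer with sampled constraints and matching complexity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce FOSCO (Feasible Optimization with Sampled COnstraints), a randomized trust region method for smooth problems with $n$ variables and $r$ black-box inequality constraints. As for the method NOWPAC of Augustin and Marzouk, all iterates are feasible and their criticality measures tend to zero. Here this holds in every run, with no convexification assumption and no constraint qualification. Counting each value of each function as one evaluation, FOSCO reaches an $\varepsilon$-critical point after $O((nr^{2/3}+r\sqrt n\log r)\varepsilon^{-2})$ evaluations in expectation, against $O(nr\varepsilon^{-2})$ for methods that model every constraint in every step. We prove that the term $nr^{2/3}\varepsilon^{-2}$ is unavoidable for $r\le n^{3/2}$, and that deterministic methods need order $nr\varepsilon^{-2}$ evaluations for $r\le n$. The upper bound survives evaluation errors proportional to the squared trust region radius.
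\end{abstract}

\section{Introduction}\label{sec:intro}
A design that is assessed by simulation usually has to pass many tests, one for each load case or operating condition. Each test may be a separate computation that returns a number and no derivatives. The cost of optimizing the design is then governed by how often each test is run. This paper determines, for a wide range of problem sizes, how many runs are needed.

We consider the program
\begin{equation}\label{eq:problem}
\min f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,r,
\end{equation}
with smooth, possibly nonconvex functions $f,c_i:\R^n\to\R$ and $r\ge1$. We write $c_0:=f$, denote the feasible set by $X$, and suppose that a point $x_0\in X$ is given. An \emph{evaluation} is the computation of one of the functions $c_0,\dots,c_r$ at one point.

Several derivative-free methods for \eqref{eq:problem} keep their iterates feasible. Direct search does so by an extreme barrier \cite{AD}, and line search methods by a logarithmic one \cite{BLL}. Among model-based methods, NOWPAC by Augustin and Marzouk \cite{AM} adds an offset, the inner boundary path, to fully linear models of all constraints. Their main result \cite[Thm.~4.8]{AM} states that a criticality measure vanishes along the iterates. It assumes regular constraints and an offset large enough to make the local feasible sets convex, and it gives no rate. Guo et al.\ \cite{Guo} reach an $\varepsilon$-KKT pair with $O(n\varepsilon^{-2})$ sample points, all of them feasible. They evaluate every function at every sample, which amounts to $O(nr\varepsilon^{-2})$ evaluations. We know of no earlier bound of order $\varepsilon^{-2}$ with a better dependence on $n$ and $r$.

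The closest recent work is that of Larson, Menickelly and Zebiane \cite{LMZ}, who count evaluations as we do. Their feasible method has Fritz John limit points and saves evaluations by not modeling constraints that appear inactive. The saving disappears when most constraints are nearly active. As for lower bounds, Xia and Yuan \cite{XY} show that order $n\varepsilon^{-2}$ values are needed for unconstrained problems of high dimension. This leaves a gap of a factor $r$.

We make three contributions. The first is the algorithm FOSCO. It keeps outdated gradients for many steps and corrects them by sampling constraints in proportion to tentative multipliers. We obtain the conclusion of \cite[Thm.~4.8]{AM} from smoothness and compactness alone, and we bound the expected number of evaluations by
\[
O\big((nr^{2/3}+r\sqrt n\log r)\,\varepsilon^{-2}\big),
\]
however many constraints are active (Theorems \ref{thm:conv} and \ref{thm:upper}). The second is a pair of lower bounds (Theorem \ref{thm:lower}). They show that the exponent $2/3$ is optimal and that, for $r\le n$, no deterministic method improves on the factor $nr$. The third is an extension of the upper bound to inexact evaluations (Theorem \ref{thm:noise}).

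Several ingredients are borrowed. The step subproblem is that of Topkis and Veinott \cite{TV}, also used in \cite{LMZ}. Sampling rows of a matrix game goes back to \cite{GK,CHW}; see also \cite{CJST}. Our inner solver is the stochastic mirror-prox method \cite{Nem,JNT}, with the known part of the operator treated implicitly in the spirit of \cite{Tseng}. Correcting stored gradients by samples is the idea behind SVRG, which gives the exponent $2/3$ for nonconvex finite sums \cite{AH,Reddi}. For finite sums that exponent can be lowered to $1/2$ \cite{Fang}; our lower bound shows that for constraints it cannot. The lower bound uses hidden paths and random hidden directions, as do \cite{Vav,WS,CDHS}. Its new element is a sequence of active sets, each of which shares one hidden direction among $r^{2/3}$ constraints.

Section \ref{sec:framework} fixes the assumptions and the models, and Section \ref{sec:algorithm} states the algorithm. Convergence and the upper bound are proved in Section \ref{sec:convergence}, the lower bounds in Section \ref{sec:lower}. Section \ref{sec:noise} treats inexact evaluations and Section \ref{sec:conclusions} lists what remains open. Three technical estimates are deferred to the appendix.

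\section{The trust region framework}\label{sec:framework}
We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for the closed ball. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants from here on.

\begin{assumption}\label{ass}
(a) The set $\cL:=\{x\in X: f(x)\le f(x_0)\}$ is compact.
(b) For every $x\in\cL$, the functions $c_0,\dots,c_r$ have $L$-Lipschitz gradients on $B(x,1)$.
\end{assumption}

Let $\Delta$ be an upper bound on $f(x_0)-\min_Xf$. Fix $x\in\cL$ and a radius $\rho\in(0,1]$. Put $b_0:=0$ and $b_i:=c_i(x)$ for $i\ge1$, and define
\[
\psi_i(s):=b_i+c_i(x+\rho s)-c_i(x),\qquad \|s\|\le1,\quad i=0,\dots,r .
\]
Thus $\psi_0(s)$ is the change of the objective, and the other $\psi_i(s)$ are the constraint values at the trial point $x+\rho s$.

Let $g_i=g_i(x,\rho)$ be the forward difference gradient of $c_i$ at $x$ with increment $\rho/\sqrt n$. Given $c_i(x)$, it costs $n$ evaluations. The \emph{fresh model} $m_i(s):=b_i+\rho\ip{g_i}{s}$ is fully linear: by Taylor's theorem,
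\begin{equation}\label{eq:fresh}
\|g_i-\nabla c_i(x)\|\le L\rho/2,\qquad |\psi_i(s)-m_i(s)|\le L\rho^2 .
\end{equation}
Building all fresh models costs $n(r+1)$ evaluations, and we shall do so only rarely. In between we use the \emph{stored models} $\hat m_i(s):=b_i+\rho\ip{\hat g_i}{s}$, where $\hat g_i=g_i(\hat x,\rho)$ was computed at an earlier iterate $\hat x$. If $x$ is reached from $\hat x$ by at most $K-1$ steps of length at most $\rho$ between points of $\cL$, then
\begin{equation}\label{eq:stored}
\|\hat g_i-\nabla c_i(x)\|\le(K-\tfrac12)L\rho,\qquad \|\hat g_i-g_i\|\le KL\rho .
\end{equation}

\section{The algorithm FOSCO}\label{sec:algorithm}
\subsection{Preliminaries}\label{sec:prelim}
The user chooses $\rho_0\in(0,1]$ and an offset constant $M>0$. A step $s$ is \emph{acceptable} if
\begin{equation}\label{eq:accept}
\max_{0\le i\le r}\psi_i(s)\le-M\rho^2 .
\end{equation}
This test costs $r+1$ evaluations. The remaining parameters depend only on the size of the problem:
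\begin{equation}\label{eq:parameters}
\ell:=1+\ln(r+1),\quad K:=\lceil\min\{r^{1/3},\sqrt n\}\rceil,\quad J:=\lceil2K\sqrt\ell+\ell\rceil,\quad \beta:=\lceil K^2/J\rceil .
\end{equation}

We would like to minimize $\max_im_i(s)$ without computing all the $g_i$. The information that the stored models lack is
\[
E_i:=\frac{g_i-\hat g_i}{M\rho},\qquad e_i(s):=\frac{\psi_i(s)-\hat m_i(s)}{M\rho^2}.
\]
One vector $E_i$ costs $n$ evaluations, and one number $e_i(s)$ costs a single evaluation. If $M\ge L$, then \eqref{eq:fresh} and \eqref{eq:stored} give
\begin{equation}\label{eq:residual}
\|E_i\|\le K,\qquad |e_i(s)-\ip{E_i}{s}|\le1 .
\end{equation}

Let $\Lambda$ be the simplex of probability vectors $(\lambda_0,\dots,\lambda_r)$ and let $Z:=B(0,1)\times\Lambda$. For $u=(s,\lambda)$ and $z=(s',\lambda')$ in $Z$ put
\[
D(u,z):=\tfrac12\|s-s'\|^2+\frac1\ell\sum_i\lambda_i\ln\frac{\lambda_i}{\lambda_i'},\qquad
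\prox_z(\xi):=\operatorname*{arg\,min}_{u\in Z}\Big\{\frac{\ip{\xi}{u}}{J}+D(u,z)\Big\}.
\]
We use two maps on $Z$,
\[
H(s,\lambda):=\Big(\sum_i\frac{\lambda_i\hat g_i}{M\rho},\ -\Big(\frac{\hat m_i(s)}{M\rho^2}\Big)_i\Big),\qquad
\tilde F(s,\lambda):=\Big(\frac1\beta\sum_{l=1}^\beta E_{i_l},\ -\big(e_i(s)\big)_i\Big).
\]
The indices $i_1,\dots,i_\beta$ are drawn independently from $\lambda$, anew for each use of $\tilde F$. The map $H$ requires no evaluations.

\begin{alg}[Corrected step]\label{alg:inner}
Let $z_1:=(0,\lambda)$ with $\lambda$ uniform. For $j=1,\dots,J$:
\begin{enumerate}
\item Draw $\xi_j:=\tilde F(z_j)$ and solve $w_j=\prox_{z_j}(H(w_j)+\xi_j)$ for $w_j$.
\item Draw $\zeta_j:=\tilde F(w_j)$ and set $z_{j+1}:=\prox_{z_j}(H(w_j)+\zeta_j)$.
\end{enumerate}
Return the average $\bar s$ of the $s$-components of $w_1,\dots,w_J$.
\end{alg}

The equation for $w_j$ is the optimality condition of a saddle point problem on $Z$ with known data, strongly convex in $s$ and strongly concave in $\lambda$. It therefore has a unique solution.

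\subsection{The algorithm}
In iteration $k$, all quantities of Sections \ref{sec:framework} and \ref{sec:prelim} refer to $x=x_k$ and $\rho=\rho_k$. We put
\[
\alpha_k:=-\rho_k^{-1}\min_{\|s\|\le1}\max_im_i(s).
\]
This number is defined in every iteration, although it is computed only in \texttt{STEP 3}.

\begin{alg}[FOSCO]\label{alg:outer}
Compute $\hat g_i:=g_i(x_0,\rho_0)$ for all $i$. For $k=0,1,\dots$:
\begin{description}
\item[\texttt{STEP 1}: Model step.] Let $s$ minimize $\max_i\hat m_i$ on $B(0,1)$. If $s$ is acceptable, go to \texttt{STEP 4}.
\item[\texttt{STEP 2}: Corrected steps.] Draw $N_k$ uniformly from $\{1,\dots,K\}$. Run Algorithm \ref{alg:inner} independently up to $N_k$ times. As soon as it returns an acceptable step $s$, go to \texttt{STEP 4}.
\item[\texttt{STEP 3}: Criticality step.] Build all fresh models and let $s$ minimize $\max_im_i$ on $B(0,1)$. If $\alpha_k>22M\rho_k$ and $s$ is acceptable, go to \texttt{STEP 4}. Otherwise the iteration is \emph{unsuccessful}: set $x_{k+1}:=x_k$, $\rho_{k+1}:=\rho_k/2$ and go to \texttt{STEP 5}.
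\item[\texttt{STEP 4}: Acceptance.] The iteration is \emph{successful}: set $x_{k+1}:=x_k+\rho_ks$ and $\rho_{k+1}:=\rho_k$.
\item[\texttt{STEP 5}: Model update.] If the iteration was unsuccessful, or if $K$ steps have been accepted since the $\hat g_i$ were computed, set $\hat g_i:=g_i(x_{k+1},\rho_{k+1})$ for all $i$.
\end{description}
\end{alg}

By \eqref{eq:accept} all iterates lie in $\cL$, and by \texttt{STEP 5} the bounds \eqref{eq:stored} hold in every iteration. As in NOWPAC, sample points and rejected trial points may be infeasible.

\section{Convergence to first-order critical points}\label{sec:convergence}
We first define the criticality measure and compare it with that of \cite{AM}. We then estimate the progress and the cost of one iteration, and finally sum over the iterations.

\subsection{The criticality measure}
For $x\in X$ and $\rho>0$ let
\begin{equation}\label{eq:theta}
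\theta(x,\rho):=-\frac1\rho\min_{\|s\|\le1}\max_{0\le i\le r}\big(b_i+\rho\ip{\nabla c_i(x)}{s}\big)
=\min_{\lambda\in\Lambda}\Big\{\Big\|\sum_{i=0}^r\lambda_i\nabla c_i(x)\Big\|+\frac1\rho\sum_{i=1}^r\lambda_i|c_i(x)|\Big\}.
\end{equation}
The equality is the minimax theorem. The function $\theta$ is continuous in $x$, nonincreasing in $\rho$, and zero exactly at the Fritz John points. We call $x$ \emph{$\varepsilon$-critical} if $x\in X$ and some $\lambda\in\Lambda$ satisfies
\begin{equation}\label{eq:critical}
\Big\|\sum_{i=0}^r\lambda_i\nabla c_i(x)\Big\|\le\varepsilon,\qquad \sum_{i=1}^r\lambda_i|c_i(x)|\le\frac{\varepsilon^2}{L}.
\end{equation}
A complementarity tolerance of order $\varepsilon^2$ is also used in \cite{JG}. For $\varepsilon\le L$ it is stricter than the tolerance $\varepsilon$. The measure of \cite{AM}, with parameters $\varepsilon_b>0$ and $p\in(0,1)$, is
\[
\mathfrak A[x]:=\max\big\{-\ip{\nabla f(x)}{s}:\ \|s\|\le1,\ c_i(x+s)+\varepsilon_b\|s\|^{2/(1+p)}\le0\ \ (1\le i\le r)\big\}.
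\]

\begin{lemma}\label{lem:measure}
Let Assumption \ref{ass} hold, let $G>0$ bound $\|\nabla f\|$ on $\cL$, and let $x\in\cL$.
\begin{enumerate}
\item[(a)] If $\varepsilon_b>L/2$, then $\theta(x,1)\ge\min\{\mathfrak A[x],\,(\varepsilon_b-L/2)\mathfrak A[x]^2/G^2\}$.
\item[(b)] If the Mangasarian--Fromovitz condition (MFCQ) holds on $\cL$, there is a $\sigma>0$, independent of $x$, such that \eqref{eq:critical} with $\varepsilon+\varepsilon^2/L\le\sigma/2$ implies $\lambda_0\ge\sigma/(2\sigma+2G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A maximizer $s$ in the definition of $\mathfrak A[x]$ has $\|s\|\ge\mathfrak A[x]/G$. For $i\ge1$ it satisfies
\[
c_i(x)+\ip{\nabla c_i(x)}{s}\le c_i(x+s)+\tfrac L2\|s\|^2\le-(\varepsilon_b-\tfrac L2)\|s\|^2 .
\]
Insert $s$ into \eqref{eq:theta}.

(b) The function $x\mapsto\min_{\|s\|\le1}\max_{i\ge1}(c_i(x)+\ip{\nabla c_i(x)}{s})$ is continuous and negative on $\cL$, hence at most some $-\sigma<0$. For a minimizer $s$,
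\[
-\sigma/2\le\sum_{i=0}^r\lambda_i\big(b_i+\ip{\nabla c_i(x)}{s}\big)\le\lambda_0G-(1-\lambda_0)\sigma . \qedhere
\]
\end{proof}

Under MFCQ, division by $\lambda_0$ thus turns \eqref{eq:critical} into KKT conditions with tolerances of the same order.

\subsection{Successful iterations}
Assumption \ref{ass} is in force for the rest of this section. Far from criticality the stored models suffice.

\begin{lemma}\label{lem:model}
Let $M>0$ be arbitrary and put $\kappa:=M+2KL$. Every iteration satisfies
\[
f(x_k)-f(x_{k+1})\ge\rho_k\big(\theta(x_k,\rho_k)-\kappa\rho_k\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stored}, $\hat m_i$ differs by at most $KL\rho_k^2$ both from $\psi_i$ and from the exact linearization of $\psi_i$. The step of \texttt{STEP 1} therefore has $\max_i\psi_i(s)\le-\rho_k\theta(x_k,\rho_k)+2KL\rho_k^2$. If $\theta(x_k,\rho_k)\ge\kappa\rho_k$, this step is accepted and gives the stated decrease. Otherwise the right-hand side of the claim is negative.
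\end{proof}

The corrected step works down to a level of criticality that is smaller by a factor of order $K$. We measure its cost in units of
\[
W:=nr^{2/3}+r\sqrt n\,\ell .
\]
From \eqref{eq:parameters} we have
\begin{equation}\label{eq:KW}
nr\le KW\le4nr\ell .
\end{equation}

\begin{lemma}\label{lem:corrected}
One run of Algorithm \ref{alg:inner}, together with the test \eqref{eq:accept}, uses $O(W)$ evaluations. If $M\ge L$ and $\alpha_k>22M\rho_k$, it returns an acceptable step with probability at least $1/2$.
\end{lemma}

\begin{proof}
The number of evaluations is at most $(2J+1)(r+1)+2J\beta n$. We have $J=O(\sqrt n\,\ell)$ and $J\beta\le K^2+J=O(r^{2/3})$, which proves the first claim.

Put $V(s):=\max_im_i(s)/(M\rho_k^2)$, so that $\min V<-22$. Lemma \ref{lem:prox} gives $\mathbb E\,V(\bar s)-\min V\le10$. By Markov's inequality, $V(\bar s)\le-2$ with probability at least $1/2$. In that case $\bar s$ is acceptable by \eqref{eq:fresh}.
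\end{proof}

When $\alpha_k$ is small, corrected steps may fail many times. The random limit $N_k$ lets us charge these failures to reductions of the radius.

\begin{lemma}\label{lem:cost}
Let $M\ge L$, condition on the run before iteration $k$, and let $p_k$ be the probability that this iteration is unsuccessful.
\begin{enumerate}
\item[(a)] \texttt{STEPS 1--4} use $O(W(1+Kp_k))$ evaluations in expectation.
\item[(b)] If the iteration is unsuccessful, then $\theta(x_k,\rho_k)\le23M\rho_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) \texttt{STEP 1} is deterministic and costs $r+1$ evaluations, so suppose that its step is rejected. Let $q$ be the probability that one corrected step is rejected. Then \texttt{STEP 3} is reached with probability $\pi_k:=K^{-1}\sum_{j=1}^Kq^j$, and the expected number of runs of Algorithm \ref{alg:inner} is at most $1+K\pi_k$. \texttt{STEP 3} costs $O(nr)=O(KW)$. The expected cost is therefore $O(W(1+K\pi_k))$. If $\alpha_k>22M\rho_k$, then $q\le1/2$ and $K\pi_k\le1$. If $\alpha_k\le22M\rho_k$, then $\pi_k=p_k$.

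(b) If $\alpha_k>22M\rho_k$, the step of \texttt{STEP 3} is acceptable by \eqref{eq:fresh}. An unsuccessful iteration thus has $\alpha_k\le22M\rho_k$, and \eqref{eq:fresh} gives $\theta(x_k,\rho_k)\le\alpha_k+L\rho_k/2$.
\end{proof}

\subsection{Proof of convergence}
Convergence depends neither on the random draws nor on the size of $M$.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold and let $M>0$. In every run of Algorithm \ref{alg:outer} the iterates are feasible, $f(x_k)$ is nonincreasing, and $\theta(x_k,1)\to0$. Consequently $\mathfrak A[x_k]\to0$ for every $\varepsilon_b>L/2$. Every limit point is a Fritz John point, and a KKT point if it satisfies MFCQ.
\end{theorem}

\begin{proof}
A successful iteration lowers $f$ by at least $M\rho_k^2$, so each radius is used finitely often. Hence there are infinitely many unsuccessful iterations and $\rho_k\to0$. Put $\theta_k:=\theta(x_k,1)\le\theta(x_k,\rho_k)$. By Lemma \ref{lem:model}, $\theta_k\le\kappa\rho_k$ in unsuccessful iterations, so $\liminf\theta_k=0$.

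We finish with the usual trust region argument. Suppose that $\theta_k\ge3\delta>0$ for infinitely many $k$. For each such $k$ let $k'>k$ be the first index with $\theta_{k'}<2\delta$. Once $\kappa\rho_k\le\delta$, Lemma \ref{lem:model} yields
\[
\delta\|x_{k'}-x_k\|\le\delta\sum_{j=k}^{k'-1}\rho_j\le f(x_k)-f(x_{k'}).
\]
The right-hand side tends to zero, whereas $\theta_k-\theta_{k'}\ge\delta$. This contradicts the uniform continuity of $\theta(\cdot,1)$ on $\cL$. The remaining claims follow from continuity and Lemma \ref{lem:measure}(a).
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, let $M\ge L$ and $0<\varepsilon\le M\rho_0$. Let $k_\varepsilon$ be the first unsuccessful iteration with $23M\rho_k\le\varepsilon$. Then $x_{k_\varepsilon}$ is $\varepsilon$-critical in every run, and the expected number of evaluations up to the end of that iteration is at most
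\[
C\Big(\big(nr^{2/3}+r\sqrt n\,\ell\big)\frac{M\Delta}{\varepsilon^2}+nr\ell\,\ln\frac{2M\rho_0}{\varepsilon}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cost}(b), $\theta(x_{k_\varepsilon},\rho_{k_\varepsilon})\le\varepsilon$. As $\rho_{k_\varepsilon}\le\varepsilon/L$, the second form of \eqref{eq:theta} gives \eqref{eq:critical}.

All radii up to iteration $k_\varepsilon$ exceed $\varepsilon/(46M)$. So these iterations include at most $N_s:=46^2M\Delta/\varepsilon^2$ successful and at most $N_u:=1+\log_2(46M\rho_0/\varepsilon)$ unsuccessful ones. The event $\{k\le k_\varepsilon\}$ is determined before iteration $k$. Summing Lemma \ref{lem:cost}(a) over $k$ therefore bounds the expected cost of \texttt{STEPS 1--4} by $O(WN_s+KWN_u)$. The initialization and \texttt{STEP 5} cost $O(nr(1+N_u+N_s/K))$. The claim follows from \eqref{eq:KW}.
\end{proof}

Two remarks complete the picture. First, all difference gradients at $x_k$ use the same $n$ points, and $J=O(n+\ell)$. The same count thus bounds the expected number of distinct sample points by $O((n+\ell)M\Delta/\varepsilon^2)$, plus a term logarithmic in $1/\varepsilon$. Second, omitting \texttt{STEP 2} gives a deterministic method with the same bounds on the number of iterations and $O(nr)$ evaluations per iteration.

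\section{Lower bounds on the number of evaluations}\label{sec:lower}
In this section a \emph{method} chooses pairs $(i,x)$ by measurable rules, possibly at random, receives the exact values $c_i(x)$, and finally returns a point. It may know $L$, $\Delta$ and $\varepsilon$, and it may evaluate anywhere.

\subsection{A family of hard problems}
The feasible set will be a corridor along an axis $t$, interrupted by $T$ gates. Gate $j$ has a small opening at a hidden position $v_j$, and only inside the opening can one see where the corridor continues. The vector $v_j$ is the average of $m$ vectors, each of which enters a different constraint.

Let $K,m,d,T$ be positive integers; in this section and in Lemma \ref{lem:max}, $K$ is a free parameter. Put $R_0:=10^4$ and $R:=3R_0$. The \emph{data} are vectors $a_{j,1},\dots,a_{j,m},\bar z_j\in\R^d$ for $1\le j\le T$. We extend them by $a_{j,i}:=0$ for all other $j\in\mathbb Z$, by $\bar z_j:=0$ for $j\le0$, and by $\bar z_j:=\bar z_T$ for $j>T$. The data are \emph{admissible} if
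\begin{equation}\label{eq:admissible}
\|a_{j,i}\|\le RK,\qquad \frac1m\sum_{i=1}^m\ip{a_{j,i}}{y}^2\le R^2\|y\|^2\ \ \text{for all }y,\qquad \|\bar z_j\|\le R .
\end{equation}
In that case $v_j:=\frac1m\sum_ia_{j,i}$ has norm at most $R$.

The variables are $x=(t,y,z,w)\in\R\times\R^d\times\R^d\times\R^m$. Gate $j$ is located at $t_j:=Pj$, where $P\ge12$ is the absolute constant of Lemma \ref{lem:max}. We fix four smooth functions on $\R$:
\begin{itemize}
\item $S$ is nondecreasing, with $S(u)=u$ for $u\le2$ and $S(u)=3$ for $u\ge4$;
\item $\vartheta$ is nondecreasing, with $\vartheta(u)=0$ for $u\le-1$ and $\vartheta(u)=1$ for $u\ge1$;
\item $\chi$ has values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$;
\item $\omega$ has compact support, and $\omega(u)=u$ for $|u|\le2R^2$.
\end{itemize}
With $j$ the gate nearest to $t$, define
\[
\gamma(t):=\bar z_{j-1}+\vartheta(t-t_j)(\bar z_j-\bar z_{j-1}),\qquad
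h(t,y):=\tfrac13\,S\big((3-|t-t_j|)_+^2\big)\,S\big(\|y-v_j\|^2\big).
\]
For $\nu\in\{0,\dots,K-1\}$ let $j=j(\nu,t)$ be the gate nearest to $t$ among those with $j\equiv\nu\pmod K$, and define
\[
\varphi_{\nu,i}(t,y):=-\chi\Big(\frac{t-t_j}{PK}\Big)K^2\,\omega\Big(\frac{\ip{a_{j,i}}{y}}{K^2}\Big)-q(t-t_j),\qquad
q(\tau):=\Big(\frac{PK}{\pi}\Big)^2\sin^2\frac{\pi\tau}{PK}.
\]
Ties in the choice of $j$ do not affect these functions. Finally, fix an absolute constant $\eta_1\in(0,1]$ with $\eta_1|\partial_th|\le\frac14$ everywhere, and put $A:=(P^2+2)/\eta_1$. The problem is
\begin{equation}\label{eq:hard}
\begin{aligned}
\min\quad&-At+\tfrac12\|y\|^2+\frac K{\sqrt m}\sum_{i=1}^mw_i\\
\text{s.t.}\quad&\varphi_{\nu,i}(t,y)-K\sqrt m\,w_i\le0\quad\text{for all }\nu,i&&\text{(gate constraints)},\\
&S\big(2h(t,y)+2\|z-\gamma(t)\|^2\big)-2\le0&&\text{(corridor constraint)},\\
&\|y\|^2-R^2-1\le0,\qquad t-t_T-3\le0 .
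\end{aligned}
\end{equation}
It has $2d+m+1$ variables and $Km+3$ constraints. To reach larger $n$ and $r$, we add half the squares of further variables to the objective and append constraints that are identically $-1$. This does not affect the arguments below.

\begin{lemma}\label{lem:hard}
There are absolute constants $L_0,C_0,\theta_0>0$ such that, for admissible data, problem \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item[(a)] All gradients are $L_0$-Lipschitz on the whole space. The point $x_0=0$ is feasible, $\cL$ is compact, and $f(x_0)-\min_Xf\le C_0T$.
\item[(b)] Every feasible point with $t\le t_T+1$ has $\theta(x,1)\ge\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first term of $\varphi_{\nu,i}$ vanishes near the values of $t$ where $j(\nu,t)$ changes. Its second derivatives in $(t,t)$, $(t,y)$ and $(y,y)$ are of order $1$, $\|a_{j,i}\|/K$ and $\|a_{j,i}\|^2/K^2$, hence bounded. The function $q$ is $PK$-periodic with $|q''|\le2$. The functions $h$ and $\gamma$ have bounded, Lipschitz derivatives, and the corridor function is constant where $\|z-\gamma(t)\|^2\ge2$. This proves the Lipschitz bound.

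At $x_0=0$ we have $h=0$, $\gamma=0$ and $\varphi_{\nu,i}\le0$, so $x_0$ is feasible, with $f(x_0)=0$. At a feasible point $\|y\|<2R$. Averaging the $m$ constraints of the nearest gate and using \eqref{eq:admissible} gives $Km^{-1/2}\sum_iw_i\ge-2R^2-P^2/4$. Hence $f\ge-At-C\ge-C_0T$ on $X$. On $\cL$ this also bounds $t$ from below. There $y$ and $z$ are bounded, each $w_i$ is bounded below and $\sum_iw_i$ is bounded above, so $\cL$ is compact.

(b) Put $\eta:=1/(8(2A+13))$. We construct a direction $\dot x=(\dot t,\dot y,\dot z,\dot w)$ with $\|\dot x\|\le C$ such that $b_i+\ip{\nabla c_i(x)}{\dot x}\le-\eta$ for $i=0,\dots,r$. The claim then follows from the second form of \eqref{eq:theta}. We write $\phi^\lin:=\phi(x)+\ip{\nabla\phi(x)}{\dot x}$ for any function $\phi$.

Let $j$ be the gate nearest to $t$ and $\tau:=t-t_j$. For a number $\dot t\in[-1,1]$ chosen below, set
\[
\dot y:=v_j-y,\qquad \dot z:=\gamma'(t)\dot t-\tfrac12(z-\gamma(t)),\qquad \dot w_i:=\frac{\delta_i+\eta}{K\sqrt m},
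\]
where $\delta_i:=\max_\nu\varphi^\lin_{\nu,i}-\max_\nu\varphi_{\nu,i}$. Feasibility means in particular that $h+\|z-\gamma(t)\|^2\le1$, and Lemma \ref{lem:max} gives $|\delta_i|\le CK$. Hence $\|\dot x\|\le C$.

The linearized gate constraints are at most $-\eta$ by the choice of $\dot w$. The linearizations of the last two constraints in \eqref{eq:hard} are at most $-1$, because $\|v_j\|\le R$ and $t+\dot t\le t_T+2$. The linearization of $\|z-\gamma(t)\|^2$ is zero, so that of the corridor constraint is $2(h^\lin-1)$. Moreover $\ip{\nabla_yh}{\dot y}\le0$, and
\[
\ip{\nabla f(x)}{\dot x}=-A\dot t+\Gamma+\eta,\qquad \Gamma:=\ip{y}{\dot y}+\frac1m\sum_i\delta_i .
\]

\emph{Case 1: $h\le1/4$.} Take $\dot t:=\eta_1$. Then $h^\lin\le1/2$. Lemma \ref{lem:max} gives $\Gamma\le P^2$, so $\ip{\nabla f(x)}{\dot x}\le-1$.

\emph{Case 2: $1/4<h\le1$.} Then $|\tau|<3$ and $\|y-v_j\|^2>1/4$. The two factors $S(\cdot)$ in $h$ have product at most $3$, so one of them is less than $2$ and equals its argument near $x$. If this holds for the second factor, take $\dot t:=0$, which gives $h^\lin=-h$. Otherwise take $\dot t:=\eta(3-|\tau|)\operatorname{sign}\tau$, which gives $h^\lin\le(1-2\eta)h\le1-2\eta$. In both cases $|\dot t|\le2\eta$, and Lemma \ref{lem:max} yields
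\[
\ip{\nabla f(x)}{\dot x}\le-\tfrac14+\tfrac1{16}+(2A+13)\eta=-\tfrac1{16}\le-\eta . \qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $r\ge4$ and $C\le L\Delta/\varepsilon^2\le e^{n/20}$. Suppose that a method uses at most
\[
\text{(a)}\ \ c\,n\min\{r^{2/3},n\}\frac{L\Delta}{\varepsilon^2}\ \text{ evaluations},\qquad\text{or}\qquad
\text{(b)}\ \ c\,n\min\{r,n\}\frac{L\Delta}{\varepsilon^2}\ \text{ evaluations},
\]
and in case (b) that it is deterministic. Then there is a problem \eqref{eq:problem} with globally $L$-Lipschitz gradients, compact $\cL$ and $f(x_0)-\min_Xf\le\Delta$ on which the method returns an $\varepsilon$-critical point with probability at most $1/4$.
\end{theorem}

\begin{proof}
\emph{Scaling.} Replace each function $\phi$ in \eqref{eq:hard} by $(L\varrho^2/L_0)\phi(x/\varrho)$, where $\varrho:=C_1\varepsilon/L$. The gradients become $L$-Lipschitz. An $\varepsilon$-critical point of the scaled problem corresponds to a feasible point of \eqref{eq:hard} with $\theta(x,1)\le L_0/C_1+L_0/C_1^2$. We fix $C_1$ so that this is less than $\theta_0$. The bound $\Delta$ is respected for $T:=\lfloor L\Delta/(C_2\varepsilon^2)\rfloor\ge1$ with a suitable constant $C_2\ge1$.

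Let $d:=\lfloor(n-1)/3\rfloor$, so that $T\le e^{d/4}$. Choose
\[
\text{(a)}\ \ K:=\lfloor\min\{(r-3)^{1/3},\sqrt d\}\rfloor,\ \ m:=K^2;\qquad\text{(b)}\ \ K:=1,\ \ m:=\min\{r-3,d\}.
\]
In both cases $m\le d$, $2d+m+1\le n$ and $Km+3\le r$. For small $c$ the method makes at most $N:=Tmd/2$ evaluations. By Lemma \ref{lem:hard} it suffices to find admissible data for which, with probability at least $3/4$, its output on \eqref{eq:hard} is infeasible or has $t\le t_T$. We treat the output as one more evaluation of the corridor constraint.

\emph{A simulated run.} Only the gate constraints and the corridor constraint depend on the data. The value of gate constraint $(\nu,i)$ depends on them only through the single number $\ip{a_{j,i}}{y}$ with $j=j(\nu,t)$. We charge the evaluation to that gate. A gate $j\in\{1,\dots,T\}$ is \emph{closed} while at most $md/2$ evaluations have been charged to it. At least one gate stays closed throughout. Let $\Pi_{j,i}$ be the orthogonal projector onto the orthogonal complement of the vectors $y$ for which $\ip{a_{j,i}}{y}$ has been requested, and let $\Pi_j:=\frac1m\sum_i\Pi_{j,i}$. For a closed gate,
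\begin{equation}\label{eq:trace}
0\preceq\Pi_j\preceq I,\qquad \operatorname{tr}\Pi_j\ge d/2,\qquad \operatorname{tr}\Pi_j^2\ge(\operatorname{tr}\Pi_j)^2/d\ge d/4 .
\end{equation}

In the simulated run the corridor constraint is answered as follows. Let $j$ be the first gate that is currently closed. If $t\ge t_j-1$, the answer is $1$. Otherwise it is computed from \eqref{eq:hard}, with the factor $S(\|y-v_j\|^2)$ of this gate replaced by $3$ if it occurs. The answer uses only data with index less than $j$. It is correct unless
\begin{equation}\label{eq:hit}
\|y-v_j\|<2,\qquad\text{or}\qquad t>t_j+1\ \text{ and }\ \|z-\gamma(t)\|<2 .
\end{equation}
Indeed, if \eqref{eq:hit} fails, the replaced factor equals $3$, and for $t\ge t_j-1$ we have $h=3$ or $\|z-\gamma(t)\|\ge2$. If \eqref{eq:hit} never occurs, the output is therefore infeasible or has $t<t_T$.

In both cases we draw $\bar z_1,\dots,\bar z_T$ independently from $\mathcal N(0,R_0^2I/d)$. While $j$ is the first closed gate, the simulation has not used $\bar z_j,\dots,\bar z_T$. For $t>t_j+1$, the point $\gamma(t)$ is a convex combination of at most two of these vectors. By Lemma \ref{lem:gauss}, the second event in \eqref{eq:hit} has probability at most $e^{-d}$ for each evaluation.

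\emph{Case (a).} Draw the $a_{j,i}$ independently from $\mathcal N(0,R_0^2K^2I/d)$ and answer the gate constraints truthfully. Consider an evaluation of the corridor constraint, with first closed gate $j$. Condition on the random choices of the method, on the inner products requested so far, and on all data with index less than $j$. These are adaptively chosen linear measurements of Gaussian data, and they determine the evaluation point. Conditionally, the $a_{j,i}$ are independent Gaussian vectors with covariances $R_0^2K^2\Pi_{j,i}/d$. Since $m=K^2$, the vector $v_j$ is Gaussian with covariance $R_0^2\Pi_j/d$. By \eqref{eq:trace} and Lemma \ref{lem:gauss}, the first event in \eqref{eq:hit} has probability at most $e^{-d}$.

A standard Gaussian $m\times d$ matrix has spectral norm above $\sqrt m+\sqrt d+u$ with probability at most $e^{-u^2/2}$ \cite[Thm.~II.13]{DS}. With $u=\sqrt d$, the matrix with rows $a_{j,i}$ has norm at most $RK$ except with probability $e^{-d/2}$, and this implies the first two conditions in \eqref{eq:admissible}. Likewise $\|\bar z_j\|\le R$ except with probability $e^{-d/2}$. The probability that the data are inadmissible or that \eqref{eq:hit} ever occurs is thus at most
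\begin{equation}\label{eq:union}
2Te^{-d/2}+2(N+1)e^{-d}\le1/4
\end{equation}
for large $n$. Outside this event the simulated run is the true run. Averaging over the data, we find admissible data on which the method fails with probability at least $3/4$.

\emph{Case (b).} Answer the gate constraints with $\ip{a_{j,i}}{y}=0$ as long as gate $j$ remains closed. Just before the evaluation that would open it, or else at the end of the run, draw a new vector $u_j$ from $\mathcal N(0,R_0^2I/d)$ and set $a_{j,i}:=\Pi_{j,i}u_j$. This agrees with all earlier answers for the gate, and later ones are given truthfully. Given the run up to that moment, $v_j=\Pi_ju_j$ is Gaussian with covariance $R_0^2\Pi_j^2/d$. By \eqref{eq:trace} and Lemma \ref{lem:gauss}, each earlier evaluation point has $\|y-v_j\|<2$ with probability at most $e^{-d}$. The data are admissible if all $u_j$ and $\bar z_j$ have norm at most $R$. So \eqref{eq:union} applies again, and some outcome has admissible data and only correct answers. A deterministic method repeats the simulated run on these data, and fails.
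\end{proof}

To compare the bounds, take parameters as in Theorem \ref{thm:lower} with $\varepsilon\le L$ and $L\Delta/\varepsilon^2\ge r^{1/3}\ell$, and run FOSCO with $M=L$ and $\rho_0=\varepsilon/L$. The second term in Theorem \ref{thm:upper} is then absorbed by the first. By Markov's inequality, Theorem \ref{thm:lower} also bounds the expected cost of any method that always succeeds. The optimal number of evaluations is therefore
\[
\Theta\Big(nr^{2/3}\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ with randomization, if }r\ell^3\le n^{3/2},\qquad
\Theta\Big(nr\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ without it, if }r\le n .
\]
For all $r\le n^{3/2}$ the randomized bounds agree up to a factor $O(\ell)$.

\section{Inexact evaluations of the objective function and constraints}\label{sec:noise}
NOWPAC is shown in \cite[Thm.~6.1]{AM} to converge under errors of size $o(\rho_k^2)$. Both of our guarantees tolerate a fixed multiple of $\rho_k^2$. Suppose that at radius $\rho$ an evaluation returns $c_i(x)+\delta_i(x,\rho)$, where the $\delta_i$ are arbitrary fixed functions. The algorithm is run on these values, and it evaluates the current iterate again whenever the radius changes.

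\begin{theorem}\label{thm:noise}
Let Assumption \ref{ass} hold, let $M\ge2L$, and suppose that $|\delta_i(x,\rho)|\le M\rho^2/(8n)$. Then the conclusions of Theorems \ref{thm:conv} and \ref{thm:upper} hold for the exact problem \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $b_i$, $\psi_i$, $g_i$ and the models now denote the observed quantities. The errors change $b_i$ by at most $M\rho^2/8$, a difference of two values by at most $M\rho^2/4$, and $g_i$ by at most $M\rho/4$. Accepted points are therefore feasible and lower the exact objective by at least $3M\rho^2/4$. Since $L\le M/2$, the bounds \eqref{eq:fresh} and \eqref{eq:stored} hold with $M$ in place of $L$. Hence \eqref{eq:residual} holds, and so do Lemmas \ref{lem:corrected} and \ref{lem:cost}(a).

Lemma \ref{lem:cost}(b) holds because $\theta(x_k,\rho_k)\le\alpha_k+M\rho_k/2+M\rho_k/8$. The step of \texttt{STEP 1} satisfies $\max_i\psi_i(s)\le-\rho_k\theta(x_k,\rho_k)+(2K+1)M\rho_k^2$, so Lemma \ref{lem:model} holds with $\kappa=(2K+2)M$. The proofs of the two theorems now apply, with $N_s$ multiplied by $4/3$.
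\end{proof}

\section{Conclusions}\label{sec:conclusions}
A feasible derivative-free method does not need accurate models of all constraints in each step. Sampling the constraints according to their multipliers keeps the convergence guarantee of NOWPAC and, for $r$ up to about $n^{3/2}$, lowers the number of evaluations per step from order $nr$ to the optimal order $nr^{2/3}$.

The saving requires that the functions can be evaluated separately. We have not counted the arithmetic spent on subproblems, and we report no numerical experiments. Two questions remain open. For $r>n^{3/2}$ our upper and lower bounds do not match. Also, the lower bounds use the complementarity tolerance $\varepsilon^2/L$ in \eqref{eq:critical}, and a looser tolerance may permit fewer evaluations.

\appendix
\section{Auxiliary lemmas}
Lemma \ref{lem:prox} adapts the analysis of \cite{Nem,JNT} to Algorithm \ref{alg:inner}. The point is that the size of $H$ does not enter. Lemmas \ref{lem:max} and \ref{lem:gauss} complete Section \ref{sec:lower}.

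\begin{lemma}\label{lem:prox}
Let \eqref{eq:residual} hold and put $V(s):=\max_im_i(s)/(M\rho^2)$. The output of Algorithm \ref{alg:inner} satisfies $\mathbb E\,V(\bar s)\le\min_{\|s\|\le1}V(s)+10$.
\end{lemma}

\begin{proof}
We use the norm $\|(s,\lambda)\|_Z^2:=\|s\|^2+\|\lambda\|_1^2/\ell$ and its dual $\|(g,v)\|_*^2=\|g\|^2+\ell\|v\|_\infty^2$. Pinsker's inequality gives $D(u,z)\ge\frac12\|u-z\|_Z^2$. Also $D(u,z_1)\le3/2$ for all $u\in Z$. Put
\[
F(s,\lambda):=\Big(\sum_i\lambda_iE_i,\ -\big(\ip{E_i}{s}\big)_i\Big).
\]
By \eqref{eq:residual} and \eqref{eq:parameters}, for all $u,z\in Z$,
\begin{equation}\label{eq:F}
\|F(u)-F(z)\|_*^2\le\ell K^2\|u-z\|_Z^2,\qquad \mathbb E\|\tilde F(u)-F(u)\|_*^2\le K^2/\beta+\ell\le2J .
\end{equation}

The optimality condition for $z^+=\prox_z(\xi)$ reads
\[
J^{-1}\ip{\xi}{z^+-u}\le D(u,z)-D(u,z^+)-D(z^+,z)\qquad\text{for all }u\in Z .
\]
Apply it to $w_j$ with comparison point $z_{j+1}$ and to $z_{j+1}$ with comparison point $u$, and add. This gives
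\begin{align*}
J^{-1}\ip{H(w_j)+\zeta_j}{w_j-u}
&\le D(u,z_j)-D(u,z_{j+1})+J^{-1}\ip{\zeta_j-\xi_j}{w_j-z_{j+1}}\\
&\qquad-D(z_{j+1},w_j)-D(w_j,z_j)\\
&\le D(u,z_j)-D(u,z_{j+1})+\frac{\|\zeta_j-\xi_j\|_*^2}{2J^2}-\frac12\|w_j-z_j\|_Z^2 .
\end{align*}
Split $\zeta_j-\xi_j$ into $\zeta_j-F(w_j)$, $F(w_j)-F(z_j)$ and $F(z_j)-\xi_j$. Since $J^2\ge3\ell K^2$, the contribution of the middle part is absorbed by the last term. Summing over $j$ and using \eqref{eq:F}, we obtain
\begin{equation}\label{eq:regret}
\mathbb E\max_{u\in Z}\frac1J\sum_{j=1}^J\ip{H(w_j)+\zeta_j}{w_j-u}\le\frac32+J\cdot\frac{3\,(2J+2J)}{2J^2}=\frac{15}2 .
\end{equation}

Let $\Phi(s,\lambda):=\sum_i\lambda_im_i(s)/(M\rho^2)$. This function is affine in each argument, and $H+F=(\nabla_s\Phi,-\nabla_\lambda\Phi)$. Take $u=(s^*,\lambda^*)$, where $s^*$ is a fixed minimizer of $V$ and $\lambda^*$ maximizes $\Phi(\bar s,\cdot)$. Writing $w_j=(s^j,\lambda^j)$, we have
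\[
\frac1J\sum_j\ip{H(w_j)+F(w_j)}{w_j-u}=\frac1J\sum_j\big(\Phi(s^j,\lambda^*)-\Phi(s^*,\lambda^j)\big)\ge V(\bar s)-V(s^*).
\]
It remains to bound $\ip{F(w_j)-\zeta_j}{w_j-u}$. Its $s$-part has mean zero, because the sampling is unbiased given $w_j$ and $s^*$ is not random. Its $\lambda$-part is at most $\|\lambda^j-\lambda^*\|_1\le2$ by \eqref{eq:residual}. Adding $2$ to \eqref{eq:regret} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:max}
The following holds if $P$ is a sufficiently large absolute constant. Let the data be admissible, let $\|y\|<2R$, and let $j$ be the gate nearest to $t$. For $|\dot t|\le1$ and $\dot y=v_j-y$, define $\delta_i$ and $\Gamma$ as in the proof of Lemma \ref{lem:hard}. Then $|\delta_i|\le CK$ and $\Gamma\le P^2$. If $|t-t_j|\le3$, then
\[
\Gamma\le-\|y-v_j\|^2+6|\dot t|+\tfrac1{16}.
\]
\end{lemma}

\begin{proof}
The gates $l=j(\nu,t)$, $0\le\nu<K$, are distinct and include $j$. We index the functions $\varphi$ by $l$ instead of $\nu$, and put $q_l:=q(t-t_l)$ and $\mu_{l,i}:=|\ip{a_{l,i}}{v_j}|$. By \eqref{eq:admissible}, $\mu_{l,i}\le R^2K$ and $\frac1m\sum_i\mu_{l,i}^2\le R^4$. For $|\tau|\le PK/2$ we have $(2\tau/\pi)^2\le q(\tau)\le\tau^2$ and $|q'(\tau)|\le2\sqrt{q(\tau)}$.

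Since $|\ip{a_{l,i}}{y}|<2R^2K$, the function $\omega$ acts as the identity. Hence, with $\chi$ and $\chi'$ taken at $(t-t_l)/(PK)$,
\[
\varphi^\lin_{l,i}=-\chi\ip{a_{l,i}}{v_j}-q_l-\Big(\frac{\chi'\ip{a_{l,i}}{y}}{PK}+q'(t-t_l)\Big)\dot t .
\]
For large $P$ the fraction has modulus at most $1$, so
\begin{equation}\label{eq:philin}
\varphi^\lin_{l,i}\le\mu_{l,i}-q_l+1+2\sqrt{q_l}\le\mu_{l,i}+2 .
\end{equation}
Thus $\max_l\varphi^\lin_{l,i}$ is at most $CK$, and so is $\max_l\varphi_{l,i}$. Both maxima are at least $-CK$, as one sees from $l=j$ and $q_j\le P^2/4$. This proves $|\delta_i|\le CK$.

For $l\ne j$ we have $q_l\ge P^2(l-j)^2/\pi^2\ge64$, so \eqref{eq:philin} gives $\varphi^\lin_{l,i}\le\mu_{l,i}-16-q_l/4$. Therefore
\begin{equation}\label{eq:split}
\max_l\varphi^\lin_{l,i}\le\max\{\varphi^\lin_{j,i},\,-\mu_{j,i}-16\}+\sum_{l\ne j}\big(\mu_{l,i}+\mu_{j,i}-q_l/4\big)_+ .
\end{equation}
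Because $(u-q_l/4)_+\le u^2/q_l$, the average over $i$ of the last sum is at most $4R^4\sum_{l\ne j}q_l^{-1}\le130R^4/P^2$. This is at most $1/16$ for large $P$.

By \eqref{eq:philin} and \eqref{eq:split}, the average of $\max_l\varphi^\lin_{l,i}$ is at most $R^2+3$. The average of $\max_l\varphi_{l,i}$ is at least that of $\varphi_{j,i}$, hence at least $-2R^2-P^2/4$. Together with $\ip{y}{\dot y}\le R^2/4$, this gives $\Gamma\le P^2$.

Now let $|t-t_j|\le3$. Then $\chi=1$ and $\chi'=0$ for $l=j$, while $q_j\le9$ and $|q'(t-t_j)|\le6$. So the maximum on the right of \eqref{eq:split} equals $\varphi^\lin_{j,i}$, and
\[
\frac1m\sum_i\delta_i\le\frac1m\sum_i(\varphi^\lin_{j,i}-\varphi_{j,i})+\tfrac1{16}\le-\ip{v_j}{\dot y}+6|\dot t|+\tfrac1{16}.
\]
Adding $\ip{y}{\dot y}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a Gaussian vector in $\R^d$ with arbitrary mean and covariance $R_0^2\Sigma/d$, where $R_0=10^4$, $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge d/4$. Then $\mathbb P(\|\xi\|<2)\le e^{-d}$.
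\end{lemma}

\begin{proof}
We have $1+au\ge(1+a)^u$ for $a\ge0$ and $u\in[0,1]$. Apply this to the eigenvalues of $\Sigma$ and use Markov's inequality:
\[
\mathbb P(\|\xi\|<2)\le e^d\,\mathbb E\,e^{-d\|\xi\|^2/4}\le e^d\det\big(I+\tfrac12R_0^2\Sigma\big)^{-1/2}\le e^d\big(1+\tfrac12R_0^2\big)^{-d/8}\le e^{-d}. \qedhere
\]
\end{proof}

\end{document}
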